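# The Accuracy and the Cost of Identifying Fictitious Play in Repeated Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A human player with $n$ actions plays $T$ rounds against a machine with $m$ actions, which runs Fictitious Play with an unknown nondegenerate payoff matrix and an unknown initial assessment. All rates below are for a fixed game and a large known $T$, up to powers of $\log T$. We give an identification algorithm whose error is governed by simultaneous rational approximation. For almost every matrix it finds the machine's indifference hyperplanes to within $T^{-n}$ and its assessment parameters to within $T^{-(n-1)}$, and both exponents are optimal. We then compare the human with a player who knows all the parameters. If the machine never has three best responses at once, one strategy has regret at most $T^{1/2}$ for every matrix and at most $T^{1/(n+1)}$ for almost every matrix. Without this condition, the same bounds hold against all action sequences that make the machine switch a bounded number of times. For every $m\ge3$ and $n\ge2$, an open set of matrices shows that neither regret exponent can be lowered.

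**Keywords:** Repeated games · Fictitious Play · Parameter identification · Regret · Diophantine approximation

## 1 Introduction

This paper studies a human player who faces a machine running Fictitious Play (FP) [3] and knows none of the machine's parameters. We ask how accurately the parameters can be identified in $T$ rounds, and how much utility is lost by having to identify them.

Play against a learning algorithm with known parameters has received much attention. Dong and Mu [2] found the optimal strategy against FP in $2\times2$ games. Deng, Schneider and Sivan [4] showed that a mean-based learner can concede more than the Stackelberg value, and Guruganesh et al. [5] found the optimal dynamic strategy for linear contracts. Ahmadi et al. [6] compute the exact optimum against a known count-based learner by dynamic programming.

For unknown opponents the guarantees are weaker. In [6] the player obtains about half of the optimum against a member of a finite family of bounded-memory rules. The works [7, 8] learn to approach the Stackelberg value, which can lie below the optimum by a constant per round. Blum and Dutz [9] beat FP in nearly every round of symmetric zero-sum games with payoffs in $\{-1,0,1\}$.

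Our starting point is the work of Dong and Mu [1] on $2\times2$ games with known payoffs and an unknown initial assessment. They prove that identification ends in finite time when the machine's payoff ratio is rational. From an example in which it does not end, they suggest that irrational parameters benefit the machine. General games are left open.

We treat nondegenerate $m\times n$ games in which the machine's payoffs are hidden as well. The results are asymptotic in $T$, and here we omit logarithmic factors.

- **Accuracy.** For almost every payoff matrix, the indifference hyperplanes can be identified to within $T^{-n}$ and the assessment parameters to within $T^{-(n-1)}$ (Theorem 1). These exponents are optimal (Theorem 2).
- **Cost.** Suppose the machine never has three best responses at once. Then the regret against the fully informed optimum is at most $T^{1/2}$ for every matrix, and at most $T^{1/(n+1)}$ for almost every matrix. In the remaining games these bounds, multiplied by $S+1$, hold against every sequence that makes the machine switch $S$ times (Theorem 3). For $m\ge3$, both exponents are optimal on an open set of matrices (Theorem 4).

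So a typical irrational machine reveals its parameters far more precisely than the resolution $1/T$ of empirical frequencies would suggest. The cases in which $\sqrt T$ regret is unavoidable are built from parameters extremely close to rationals.

Several ingredients have precedents. In one dimension, accuracy beyond $1/T$ and its link with rational approximation are known for sigma–delta quantizers [10]. Learning a threshold function by cutting planes is due to Maass and Turán [11], and testing a hypothesis on a small set of points follows Hegedüs [12]. Prediction by halving [13] was applied to game opponents in [9], and exploring before committing with a safety margin appears in [8]. The difficulty specific to our problem is that action counts only increase. All tests must lie on one monotone path, and exploration can never be undone.

Section 2 formulates the problem. Section 3 treats the accuracy of identification and Section 4 its cost. Section 5 concludes.

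## 2 Problem Formulation

The machine has actions $1,\dots,m$ and the human has actions $1,\dots,n$, where $m,n\ge2$. Their payoff matrices are $Q$ and $W$, with rows $Q_i,W_i\in\mathbb R^n$. We write $|x|=\sum_j|x_j|$ and $\|x\|=\max_j|x_j|$. The probability simplex in $\mathbb R^n$ is $\Delta$, the all-ones vector is $\mathbf 1$, and $\lambda=\lceil\log T\rceil$.

The *position* $x(t)\in\mathbb Z^n_{\ge0}$ counts the human's actions in the first $t$ rounds. The machine has an initial assessment $\kappa\in\mathbb R^n_{\ge0}$. Put
$$B(z)=\arg\max_i\, Q_i\cdot z ,$$
and call the smallest element of $B(\kappa+x)$ the *label* of $x$. In round $t+1$ the machine plays the label of $x(t)$, and the human sees it after the round. The human knows $W$ and $T$, but not $Q$ or $\kappa$.

Let $V_T$ be the largest total utility of any sequence of $T$ actions against this machine. The *regret* of a strategy is $V_T$ minus its total utility. Unless stated otherwise, implied constants and the meaning of "large $T$" depend only on $Q,\kappa,W$.

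To *read* a label is to play action 1 once and observe the machine. The *straight move* from $x$ to $y\ge x$ plays actions in the order in which the coordinates of $\lfloor x+t(y-x)\rfloor$ jump as $t$ runs from 0 to 1. It stays within $\|\cdot\|$-distance 1 of the segment. Rays are followed in the same way.

The matrix $Q$ is *nondegenerate* if, for all $p\in\Delta$ and $i\in B(p)$, the vectors $Q_i-Q_k$ with $k\in B(p)\setminus\{i\}$ are linearly independent when restricted to the support of $p$. These vectors are orthogonal to $p$. Hence the condition holds whenever no minor of the matrices $(Q_i-Q_k)_{k\ne i}$ vanishes, and so for almost every $Q$.

Let $P_i=\{p\in\Delta:i\in B(p)\}$. Action $i$ is *active* if $P_i\neq\emptyset$. Distinct actions $i,k$ are *neighbours* if $P_i\cap P_k\ne\emptyset$. We assume that neighbours exist, since otherwise the machine's action is constant from round 2 on. The parameters to be identified are, for neighbours $i,k$,
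$$\nu_{ik}=\frac{Q_i-Q_k}{\|Q_i-Q_k\|},\qquad K_{ik}=\nu_{ik}\cdot\kappa .$$
In a $2\times2$ game, $K_{12}$ is the parameter $K$ of [1] up to normalization.

A *triple tie* is a point $p\in\Delta$ with $|B(p)|\ge3$. Nondegenerate $m\times2$ and $2\times n$ games have none. Neither do games of any size in which the machine has diminishing returns, meaning $Q_{i-1,j}+Q_{i+1,j}<2Q_{ij}$ for $1<i<m$ and all $j$.

**Lemma 1.** *Let $Q$ be nondegenerate.*

*(a) If $p\in\Delta$ and $\emptyset\ne I\subseteq B(p)$, then arbitrarily near $p$ there are points of $\Delta$ with positive coordinates and best-response set $I$.*

*(b) If $i$ is active, $0\ne z\ge0$, and $\nu_{ik}\cdot z>0$ for all neighbours $k$ of $i$, then $B(z)=\{i\}$.*

*(c) Suppose there is no triple tie and $i,k$ are neighbours. Then the coordinates of $\nu_{ik}$ are nonzero and take both signs. Moreover, for some $c>0$, we have $B(z)\subseteq\{i,k\}$ whenever $0\neq z\ge0$ and $|\nu_{ik}\cdot z|\le c|z|$.*

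*(d) There are $\gamma>0$ and a Lipschitz map $Z:\Delta\to\mathbb R^n$ with two properties. First, $Z_j(p)=1$ whenever $p_j\le\gamma$. Second, $Q_i\cdot Z(p)$ is the same for all $i$ with $Q_i\cdot p\ge\max_lQ_l\cdot p-\gamma$.*

*Proof.* Fix $p$ and $i\in B(p)$. By nondegeneracy there is a vector $u$, equal to 1 off the support of $p$, for which the numbers $(Q_i-Q_k)\cdot u$, $k\in B(p)\setminus\{i\}$, take any prescribed values.

(a) Make $Q_l\cdot u$ constant on $I$ and smaller on $B(p)\setminus I$. Normalize $p+\epsilon u$ for small $\epsilon>0$.

(b) By (a), some $p$ has $B(p)=\{i\}$. Every $\nu_{ik}$ is positive on the segment from $p$ to $z$. At a first point of this segment with $B\ne\{i\}$, action $i$ would tie with a neighbour, which is impossible.

(c) Let $F=\{p\in\Delta:\nu_{ik}\cdot p=0\}$. As there is no triple tie, the points with $B(p)=\{i,k\}$ form a nonempty, closed and relatively open subset of $F$. Since $F$ is convex, they form all of $F$, and compactness gives $c$. A zero coordinate would put a vertex of $\Delta$ in $F$, contradicting nondegeneracy. Both signs occur because $F\ne\emptyset$.

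(d) Take $u$ with $Q_l\cdot u$ constant on $B(p)$. For some $\gamma_p>0$, the constant map $u$ has both properties near $p$. Both properties survive convex combinations, so a finite Lipschitz partition of unity gives $Z$. ∎

The arithmetic of the game enters through the size of the simplest integer vector near each normal direction:
$$H_{ik}(L)=\min\{\|a\|:\ a\in\mathbb Z^n\setminus\{0\},\ \|a-t\nu_{ik}\|\le 1/L\text{ for some }t\in\mathbb R\}.$$
This function is nondecreasing and at least 1. It is bounded when $\nu_{ik}$ is rational.

**Lemma 2.** *For almost every $Q$ there is $c>0$ such that $H_{ik}(L)\ge cL^{n-1}/(\log L)^2$ for all neighbours $i,k$ and all $L\ge2$.*

*Proof.* Write $\nu=\nu_{ik}$. Up to sign and order of coordinates, $\nu_n=1$. If $L>2$ and $a$ is as in the definition, then $\|a-a_n\nu\|\le2/L$ and $a_n\neq0$. For a fixed positive integer $q$, the set of $(\nu_1,\dots,\nu_{n-1})\in[-1,1]^{n-1}$ with $q\nu$ within $2/L$ of $\mathbb Z^n$ has measure at most $(8/L)^{n-1}$. Take $L=2^r$, sum over $q\le L^{n-1}/r^2$, and apply the Borel–Cantelli lemma. Monotonicity handles the other values of $L$. ∎

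We also use two published theorems about convex bodies in $\mathbb R^n$.

- **Grünbaum's inequality [14].** A half-space whose boundary passes through the centroid contains at most a fraction $1-1/e$ of the volume.
- **The flatness theorem (see [15]).** If the interior contains no integer point, then for some $a\in\mathbb Z^n\setminus\{0\}$ the function $w\mapsto a\cdot w$ varies by at most $C_n$ on the body. The constant $C_n$ depends only on $n$.

## 3 The Accuracy of Identification

### 3.1 The Identification Algorithm

Let $M$ be the largest integer for which $N=M^6$ satisfies $(2N)^{N^n}\le\lambda^{1/2}$. Then $M\to\infty$ with $T$, and every fixed power of $M$ is $\lambda^{o(1)}$. The role of $M$ is to exceed the unknown constants of the game. We write $x'$ for the first $n-1$ coordinates of $x$. If $T$ is too small for some instruction to be carried out, the human plays arbitrarily.

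**Algorithm 1** (input: a positive integer $L$; put $\ell=ML$).

*Survey.* For each positive integer vector $g$ with $|g|=N$, move from the current position $x$ to $(|x|+1)g$ and read the label. Let $S_i$ be the set of points $g/N$ that gave label $i$. Report $i$ as active if $S_i\ne\emptyset$. Report a pair of neighbours, or a triple tie, when two, or three, of these sets contain points pairwise within $M^{-3}$.

*Preparation for each reported pair $i,k$.* Among the points of $S_i$ within $M^{-3}$ of $S_k$, choose $p$ to maximize the minimum of its coordinates and its distances to the other sets $S_l$.

Choose $\nu^0$ with $\|\nu^0\|=1$ whose inner product is at least $-M^{-3}$ with each point of $S_i$ and at most $M^{-3}$ with each point of $S_k$. Rename coordinates, and exchange $i$ and $k$ if needed, so that $\nu^0_n=1$.

The *candidates* are the functions $\alpha\cdot x'+x_n+\beta$ with
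$$\|\alpha\|\le3,\qquad|\beta|\le M,\qquad|\alpha\cdot p'+p_n|\le M^{-2}.\tag{1}$$
Move to $(|x|+1)Np$. From there on, keep only the candidates that are $\ge0$ wherever label $i$ is seen and $\le0$ wherever label $k$ is seen. Read the label, and repeat the following pass.

1. Follow the ray with direction $p-e_n/M$ if the last label seen was $i$, and $p+e_n/M$ otherwise. Stop when a label differs from the preceding one, and call the resulting position $x$.
2. Let $\hat f$, with coefficients $(\hat\alpha,\hat\beta)$, be the centroid of the remaining candidates. Let $\delta\le1$ be the length of the largest gap in the set $\{\hat\alpha\cdot w'+w_n: w\in\mathbb Z^n,\ \|w'\|\le\ell\}\subset\mathbb R$.
3. For $r=0,\dots,n$ put
$$z_r=x+(r+1)M^3\ell\,p+M^2\ell\,d_r ,$$
where $d_0=d_n=0$ and $d_r=e_r$ otherwise. Choose integer points $y_r^+$ and $y_r^-$ whose first $n-1$ coordinates are within $\ell+1$ of those of $z_r$ and $z_r+M\ell p$ respectively, and which satisfy
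$$0<\hat f(y_r^+)\le\delta,\qquad-\delta\le\hat f(y_r^-)<0 .$$
They exist by the definition of $\delta$. Visit $y_0^+,y_0^-,\dots,y_n^+,y_n^-$ by straight moves and read their labels.
4. If every $y_r^+$ has label $i$ and every $y^-_r$ has label $k$, finish this pair with the output
$$\hat\nu_{ik}=\frac{(\hat\alpha,1)}{\|(\hat\alpha,1)\|},\qquad\hat K_{ik}=\frac{\hat\beta}{\|(\hat\alpha,1)\|},\qquad\varepsilon_{ik}=\frac\delta\ell .$$

The estimates for the reversed pair are $-\hat\nu_{ik}$ and $-\hat K_{ik}$.

**Theorem 1.** *Let $Q$ be nondegenerate, $\kappa\ge0$, and $T$ large. For every $L\le T/\lambda^2$ and every starting position with $|x|\le L$, Algorithm 1 ends by round $L\lambda^2$. Its reports are correct, and for all neighbours $i,k$,*
$$\|\hat\nu_{ik}-\nu_{ik}\|\le\varepsilon_{ik}\le\frac1{L\,H_{ik}(L)},\qquad|\hat K_{ik}-K_{ik}|\le L\lambda^2\varepsilon_{ik}.$$
*In particular, for almost every $Q$, the choice $L=\lfloor T/\lambda^2\rfloor$ gives errors at most $T^{-n}\lambda^{2n+3}$ and $T^{-(n-1)}\lambda^{2n+3}$ respectively.*

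*Proof.* We proceed in five steps. All estimates are uniform in $L$ and in the starting position.

**Step 1: The survey and the preparation.** Each visit multiplies $|x|+1$ by at most $2N$, so the survey ends by round $2L\lambda^{1/2}$. The label recorded for $g$ is a best response to a point of $\Delta$ within $O(1/N)$ of $g/N$.

By Lemma 1(a), each nonempty $P_i$ contains a ball of $\Delta$ on which $i$ is the only best response. By convexity, $S_i$ and $P_i$ are at Hausdorff distance $O(1/N)$. If $P_i$ is empty, so is $S_i$. Since $1/N=o(M^{-3})$ and $M^{-3}\to0$, compactness shows that all reports are correct.

Fix neighbours $i,k$ and write $\nu=\nu_{ik}$. Lemma 1(a) gives a point $p^*$ with positive coordinates and $B(p^*)=\{i,k\}$. Compare $p$ with a point of $S_i$ near $p^*$. This gives $c>0$, independent of $T$, such that $p\ge c\mathbf 1$ and only $i,k$ are best responses within distance $c$ of $p$. Also $\nu\cdot p=O(M^{-3})$.

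The vector $\nu$ satisfies the conditions on $\nu^0$. Any limit of admissible vectors $\nu^0$ is nonnegative on $P_i$ and nonpositive on $P_k$. Near $p^*$ these sets are the two sides of $\nu^\perp$, so the limit equals $\nu$. Hence $\nu_n>1/2$ for large $T$, and the true function
$$f(x)=\nu\cdot(\kappa+x)/\nu_n=\alpha\cdot x'+x_n+\beta$$
satisfies (1) strictly, with $\|\alpha\|<2$.

Call $x$ *safe* if $|x|\ge N$ and $x/|x|$ is within $c/2$ of $p$. At a safe position the label is $i$ if $f>0$, it is $k$ if $f<0$, and it is $\min(i,k)$ if $f=0$.

**Step 2: All moves are feasible and all positions in the passes are safe.** We argue by induction over the moves. Instruction 1 ends with different labels at two positions within distance 2 of $x$. So every remaining candidate, including $f$ and $\hat f$, is $O(1)$ at $x$.

By (1), $\hat f(z_r)=O(M^2\ell)$. The coefficient of $x_n$ in $\hat f$ is 1, so the conditions on $\hat f(y_r^\pm)$ control the last coordinates of these points. We obtain
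$$y_r^\pm=x+(r+1)M^3\ell p+O(M^2\ell),\qquad y_r^--y_r^+=M\ell p+O(\ell).$$
Every move in instruction 3 therefore has the form $t(p+O(1/M))$ with $t\ge M$. It is nonnegative because $p\ge c\mathbf1$. The rays also have direction $p+O(1/M)$. Since the passes begin at a positive integer multiple of $Np$, up to one reading, all their positions are safe.

**Step 3: There are $O(\lambda)$ passes.** If the test in instruction 4 fails, the centroid violates a new constraint. By Grünbaum's inequality, the volume of the candidate set is multiplied by at most $1-1/e$. The initial volume is $O(M)$.

The candidate set always has an interior point. Indeed, a small change of the true $\beta$, in the direction in which ties are broken, makes all constraints strict. Up to round $T$, the set is a polytope defined by inequalities with integer coefficients of size at most $T$. By Cramer's rule each vertex has a common denominator at most $n!\,T^n$. A full-dimensional simplex spanned by vertices thus has volume at least $T^{-O(1)}$. This proves the bound on the number of passes.

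Instruction 1 takes $O(M(|f|+1))$ rounds, with $f$ evaluated at its start. In the first pass $|f|\le M^{-2}|x|+O(1)$, so it at most doubles $|x|$. In later passes $|f|=O(M^3\ell)$. Apart from this doubling, each pass takes $O(M^4\ell)$ rounds.

There are fewer than $m^2$ pairs, and each preparation multiplies the time by $O(N)$. The algorithm therefore ends by round $M^{O(1)}L\lambda\le L\lambda^2\le T$.

**Step 4: A successful test certifies the estimate.** Put $\phi=f-\hat f$ and $\xi=\alpha-\hat\alpha$. Then $\phi$ depends only on $x'$ and has gradient $\xi$. The test gives $\phi(y_r^+)\ge-\delta$ and $\phi(y_r^-)\le\delta$. Hence
$$E:=\max_r|\phi(z_r)|\le\delta+O(M\ell)\|\xi\| .$$
For $1\le r\le n-1$ we have
$$M^2\ell\,\xi_r=\phi(z_r)-\left(1-\tfrac rn\right)\phi(z_0)-\tfrac rn\,\phi(z_n),$$
so $M^2\ell\|\xi\|\le2E$. For large $M$ the two inequalities give
$$\|\xi\|\le\frac{3\delta}{M^2\ell},\qquad E\le2\delta.\tag{2}$$
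Thus $\|\hat\nu_{ik}-\nu\|\le2\|\xi\|\le\varepsilon_{ik}$. Moreover
$$|\hat\beta-\beta|\le E+|z_0|\,\|\xi\|\le2\delta+3\delta\lambda^2/M^3 .$$
Therefore $|\hat K_{ik}-K_{ik}|\le|\hat\beta-\beta|+|\beta|\,\|\xi\|\le\delta\lambda^2/M=L\lambda^2\varepsilon_{ik}$.

**Step 5: The certificate is small unless $\nu$ is close to a simple rational direction.** Let $(y,y+\delta)$ be a largest gap in the last pass. The parallelepiped
$$\{w:\ \|w'\|\le\ell,\ \ y\le\hat\alpha\cdot w'+w_n\le y+\delta\}$$
has no integer point in its interior. The flatness theorem gives a nonzero integer vector $a$ with
$$|a_n|\,\delta+2\ell\,|a'-a_n\hat\alpha|\le C_n .$$
Together with (2), this yields
$$\|a-a_n(\alpha,1)\|\le\frac{C_n}{2\ell}+\frac{3C_n}{M^2\ell}\le\frac1L .$$
So $H_{ik}(L)\le\|a\|\le(2C_n+1)/\delta\le M/\delta$. This is the required bound on $\varepsilon_{ik}=\delta/(ML)$. The last assertion follows from Lemma 2. ∎

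**Remark 1.** Suppose the coordinates of $\nu_{ik}$ are algebraic and linearly independent over $\mathbb Q$. Schmidt's theorem [16] says that the distance from $q\nu_{ik}$ to $\mathbb Z^n$ is at least $q^{-1/(n-1)-o(1)}$. Hence $H_{ik}(L)\ge L^{n-1-o(1)}$, and the same exponents hold. The irrational example of [1] has $\nu_{12}=(\sqrt2/3,-1)$. Even with its payoffs hidden, its payoff ratio is identified to within $T^{-2+o(1)}$ and its assessment parameter to within $T^{-1+o(1)}$.

### 3.2 The Limits of Identification

**Theorem 2.** *Consider any strategy for $T$ rounds and any estimates based on its history, both possibly randomized. The following hold for all $\eta>0$, with $C$ independent of $T$, $\eta$, the strategy and the estimates.*

*(a) If $\kappa$ is fixed, $Q$ is uniform on a cube, and $i\ne k$, then $\Pr(\|\hat\nu_{ik}-\nu_{ik}\|\le\eta T^{-n})\le C\eta$.*

*(b) If $Q$ is fixed and nondegenerate, $i,k$ are neighbours, and $\kappa$ is uniform on $[0,1]^n$, then $\Pr(|\hat K_{ik}-K_{ik}|\le\eta T^{-(n-1)})\le C\eta$.*

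*Proof.* Fix the random seed. We bound the measure of the successful parameters on each line and apply Fubini's theorem.

(a) Vary $Q_{ij}$ alone. There are $O(T^n)$ positions, and each comparison of two rows at a position has at most one breakpoint. Between consecutive breakpoints the history and the estimate are constant.

Consider the part of the line on which $\|Q_i-Q_k\|$ is attained at a coordinate other than $j$. There the $j$th coordinate of $\nu_{ik}$ is affine in $Q_{ij}$, with slope bounded away from zero. So each of the $O(T^n)$ intervals contributes length $O(\eta T^{-n})$. Every $Q$ lies in such a part for some $j$.

(b) Vary a coordinate $\kappa_j$ with $|(\nu_{ik})_j|=1$. A comparison of unequal rows $Q_l,Q_{l'}$ can change only at positions with $(Q_l-Q_{l'})\cdot x=O(1)$. There are $O(T^{n-1})$ of these, and we conclude as in (a). ∎

**Remark 2.** For $m=2$, the dependence on $H_{12}$ is necessary at every $\nu=\nu_{12}$. Take $a$ and $t>0$ attaining $H=H_{12}(8T)$, so that $t\le2H$. Put $\kappa=e_j/(2H)$, where $|a_j|=H$. Then $a\cdot(\kappa+x)\in\frac12+\mathbb Z$ for every position $x$.

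Any $\tilde\nu$ within $1/(16TH)$ of $\nu$ satisfies $\|t\tilde\nu-a\|\le1/(4T)$, and so gives the same labels in all $T$ rounds. For this $\kappa$, no strategy can certify an error of smaller order than $1/(TH)$. At a rational $\nu$ this limit is of order $1/T$.

## 4 The Cost of Identification

### 4.1 The Exploitation Algorithm

Let $L_T$ be the least positive integer $L$ such that $L^2H_{ik}(L)\ge T$ for all neighbours $i,k$. Since $H_{ik}\ge1$, and by Lemma 2, for large $T$ we have
$$L_T\le\lceil\sqrt T\,\rceil\ \text{ for every }Q,\qquad L_T\le T^{1/(n+1)}\lambda\ \text{ for almost every }Q.\tag{3}$$
In this subsection we normalize the entries of $W$ to lie in $[0,1]$.

**Algorithm 2.** Run Algorithm 1 with $L=1,\lambda^2,\lambda^4,\dots$ until all $\varepsilon_{ik}\le L/T$. Let $x^0$ be the position reached, and put $h=L\lambda^2$ and $s=L\lambda^3$.

A *plan* is a finite sequence of *legs*. Leg $r$ has integer endpoints $a^r\le b^r$. We require $x^0\le a^1$, $b^r+s\mathbf1\le a^{r+1}$, and $|b^r+s\mathbf 1|\le T$. Each leg $(a,b)$ is of one of two types.

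- A *pure leg* has an active action $i$ such that $\hat\nu_{ik}\cdot a\ge h$ and $\hat\nu_{ik}\cdot b\ge h$ for all neighbours $k$. Its value is $W_i\cdot(b-a)$.
- An *oscillating leg* is allowed only if no triple tie was reported. It has neighbours $i,k$ and a splitting $b-a=u+v$ with $u,v\in\mathbb Z_{\ge0}^n$, such that
$$|\hat\nu_{ik}\cdot a|\le h,\qquad|\hat\nu_{ik}\cdot b|\le h,\qquad\hat\nu_{ik}\cdot u\le h,\qquad|a|\ge s.$$
Its value is $W_i\cdot u+W_k\cdot v-h$.

Choose a plan of largest total value, the empty plan being allowed. Carry it out as described in Step 1 below.

**Theorem 3.** *Let $Q$ be nondegenerate, $\kappa\ge0$, $W$ arbitrary, and $T$ large.*

*(a) If $Q$ has no triple tie, the regret of Algorithm 2 is at most $\lambda^8L_T$.*

*(b) With or without triple ties, consider any action sequence along which the machine changes its action $S$ times. Algorithm 2 earns at least the utility of that sequence minus $(S+1)\lambda^8L_T$.*

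*By (3), $\lambda^8L_T$ is at most $T^{1/2}\lambda^9$ for every such $Q$, and at most $T^{1/(n+1)}\lambda^9$ for almost every $Q$.*

*Proof.* By Theorem 1, each run of Algorithm 1 ends at an admissible starting position for the next. The runs stop at the latest when $L\ge L_T$. Thus
$$L\le\lambda^2L_T,\qquad|x^0|\le h,\qquad|(\hat\nu_{ik}-\nu_{ik})\cdot x|\le L=h/\lambda^2\quad\text{for }|x|\le T.\tag{4}$$
Step 1 shows that the value of any plan can be earned. Steps 2–4 show that a plan of high value exists.

**Step 1: Carrying out a plan.** Rounds outside the legs have nonnegative utility, so they may be used to reach the start of the next leg.

A pure leg is played as a straight move. Along it, $\nu_{ik}\cdot(\kappa+x)\ge h-L-n-|\kappa|>0$ for all neighbours $k$. By Lemma 1(b) the machine plays $i$ throughout.

For an oscillating leg, list the actions of $u$ in the order of a straight move, and do the same for $v$. Before each round, predict the label by halving [13]. That is, take a majority vote among the affine threshold functions from $\{x\in\mathbb Z_{\ge0}^n:|x|\le T\}$ to $\{i,k\}$ that agree with the labels seen in this leg. Play the next entry of $u$ if the prediction is $i$, and the next entry of $v$ otherwise.

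If $u$ runs out first, take $j$ minimizing $(\hat\nu_{ik})_j$. Play $j$ for $\lceil24h/|(\hat\nu_{ik})_j|\rceil$ rounds, and then play the rest of $v$. If $v$ runs out first, act symmetrically, using the largest coordinate.

To analyse this, put $\nu=\nu_{ik}$ and $f(x)=\nu\cdot(\kappa+x)$. By (4),
$$|f(a)|\le2h,\qquad|f(b)|\le2h,\qquad\nu\cdot u\le2h,\qquad\nu\cdot v\ge-6h .$$
So a run of consecutive entries of $u$ raises $f$ by at most $7h$, and a run of consecutive entries of $v$ lowers it by at most $7h$.

We claim by induction that $|f|\le10h$ until a list runs out. While $f=O(h)$, Lemma 1(c) and $|x|\ge s=\lambda h$ show that the label is determined by the sign of $f$. There are $T^{O(1)}$ threshold functions, and each wrong prediction removes at least half of those remaining. So there are $O(\lambda)$ wrong predictions.

A maximal stretch with $f>0$ starts at a value at most $2h$. During it the human plays consecutive entries of $u$, except in $O(\lambda)$ rounds, each of which changes $f$ by at most 1. Hence $f\le9h+O(\lambda)\le10h$. Stretches with $f<0$ are symmetric, and the claim follows.

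Suppose $u$ runs out first. The rest of $v$ leads to $b$ within bounded distance of a segment, so by itself it would keep $|f|\le11h$. By Lemma 1(c), and since $\hat\nu_{ik}\to\nu$, the inserted rounds number $O(h)\le s$ and lower $f$ by at least $12h$. The rest of $v$ is therefore played against $k$. The other case is symmetric.

The leg thus earns at least $W_i\cdot u+W_k\cdot v-O(\lambda)$, which exceeds its value. It ends at a position that is coordinatewise at most $b+s\mathbf1$.

**Step 2: Maps that make room for exploration.** An informed player may never use some of the actions played during exploration, so the human cannot simply rejoin that player's path. We deform the path instead.

Take $Z$ and $\gamma$ from Lemma 1(d). Choose a constant $A$ such that $A\gamma\ge\sup\|Z\|+1$, $A\gamma\ge\operatorname{Lip}(Z)$ and $A\ge n\sup\|Z\|+1$. Fix an integer $J\ge1$. For $0\le r\le J+1$ define
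$$\Phi_r(z)=z-\rho_r\,p+\tau_rZ(p),\qquad p=\frac z{|z|},\quad\tau_r=2sr,\quad\rho_r=2sA(2J+2-r).$$
Note that $A\tau_r\le\rho_r=O(Js)$. For a sufficiently large constant $C_0$, the following hold on the set of $z\ge0$ with $|z|\ge t_0:=C_0Js$.

(i) *Each $\Phi_r$ preserves the coordinatewise order.* When $z$ moves in direction $e_l$, the point $p$ has velocity $(e_l-p)/|z|$. Almost everywhere along this motion, the $j$th coordinate of $\Phi_r$ has derivative
$$\Big(1-\frac{\rho_r}{|z|}\Big)1_{\{j=l\}}+\frac{\rho_rp_j}{|z|}+\tau_r\dot Z_j .$$
If $p_j<\gamma$, the last term vanishes. Otherwise its size is at most $\tau_r\operatorname{Lip}(Z)/|z|\le\rho_rp_j/|z|$. In both cases the derivative is nonnegative.

(ii) *We have $\Phi_0(z)\ge0$, $\Phi_{r+1}(z)\ge\Phi_r(z)+2s\mathbf1$, and $|\Phi_{J+1}(z)|\le|z|-|\kappa|$.* The first holds because $|z|\ge\rho_0$. The second holds because $Ap+Z(p)\ge\mathbf1$. For the third, the coordinate sum is at most $|z|-\tau_{J+1}$.

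(iii) *We have $B(\Phi_r(z))=B(z)$. If $i\in B(z)$ and $|\nu_{ik}\cdot z|\le1$, then $|\nu_{ik}\cdot\Phi_r(z)|\le1$.* Among the actions within $\gamma$ of the best at $p$, the map multiplies all payoff differences by $1-\rho_r/|z|\in(0,1]$. The other actions still trail by at least $\gamma(|z|-\rho_r)-O(\tau_r)>0$. In the second assertion, $k$ is within $\gamma$ of the best because $|z|$ is large.

**Step 3: Turning pieces of a path into legs.** Fix any action sequence and put $z(t)=\kappa+x(t)$. A *piece* is a part of its path from $z(t_1)$ to $z(t_2)$, with $t_0\le t_1\le t_2\le T$, of one of two kinds.

- In a *pure* piece all labels, including those of both endpoints, equal one action $i$.
- An *oscillating* piece is used only if $Q$ has no triple tie. Its labels lie in a pair of neighbours $\{i,k\}$, and $|\nu_{ik}\cdot z|\le1$ at both endpoints.

Take at most $J$ non-overlapping pieces, of which $J'$ are oscillating, and let $U$ be the utility earned in them. We construct a plan with value at least
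$$U-O\big(Js(\lambda+J')\big).\tag{5}$$
Let the $r$th piece run from $z$ to $\tilde z$. The direction $z(t)/|z(t)|$ changes by at most $1/t$ in one round. Hence the vectors $\Phi_r(\tilde z)-\Phi_r(z)$ differ from the vectors $\tilde z-z$ by $O(Js\lambda)$ in total over all pieces. For a single piece the difference is $O(Js)$.

For a pure piece, use Lemma 1(a) to fix $c_i\in\mathbb Z_{\ge0}^n$, depending only on $Q$ and $i$, with $\nu_{ik}\cdot c_i\ge2$ for all neighbours $k$. Put
$$a^r=\lfloor\Phi_r(z)\rfloor+hc_i,\qquad b^r=\lfloor\Phi_r(\tilde z)\rfloor+hc_i .$$
By (i), $a^r\le b^r$. By (iii), both endpoints have inner product at least $2h-n$ with every $\nu_{ik}$.

For an oscillating piece, write $\nu=\nu_{ik}$, and let $u$ and $v$ count the actions played against $i$ and against $k$. Then $|\nu\cdot(u+v)|\le2$.

We also have $\nu\cdot u\le1$, by the usual be-the-leader argument. The quantity $\max(\nu\cdot z(t),0)$ changes by at least $\nu_j$ when $j$ is played against $i$. It does not decrease in a round against $k$. Its total change over the piece is at most 1.

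Put $a^r=\lfloor\Phi_r(z)\rfloor$, and delete entries from $u$ and $v$ in three stages.

1. Delete $O(Js)$ entries so that $a^r+u+v\le\lfloor\Phi_r(\tilde z)\rfloor$.
2. Delete entries with $\nu_j>0$ from $u$ until $\nu\cdot u\le0$. Delete entries with $\nu_j<0$ from $v$ until $\nu\cdot v\ge0$.
3. While $\nu\cdot(u+v)>1$, delete an entry with $\nu_j>0$ from $v$. While $\nu\cdot(u+v)<-1$, delete an entry with $\nu_j<0$ from $u$.

In stages 2 and 3, the discrepancies to be removed are $O(Js)$. Each deletion changes the relevant sum by an amount between $\min_j|\nu_j|>0$ and 1. So $O(Js)$ entries are deleted in all, and at the end $\nu\cdot u\le0$ and $|\nu\cdot(u+v)|\le1$. Put $b^r=a^r+u+v$. By (iii), $\nu\cdot a^r$ and $\nu\cdot b^r$ are $O(1)$.

For both kinds of piece, $a^r\ge\Phi_r(z)-\mathbf1$ and $b^r\le\Phi_r(\tilde z)+O(h)\mathbf1$. Since $s=\lambda h$, property (ii) gives
$$a^r\ge s\mathbf 1\ge x^0,\qquad b^r+s\mathbf1\le\Phi_{r+1}(\tilde z)-\mathbf1 .$$
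The last vector has norm at most $T$ by (ii). If there is a next leg, this vector is at most $a^{r+1}$ by (i). Finally, (4) transfers the inequalities proved for $\nu_{ik}$ to those required for $\hat\nu_{ik}$. So the legs form a plan, and its value is at least (5).

**Step 4: Cutting a path into pieces.** For (b), take $J=S+1$ and discard the rounds before $t_0$. The remaining rounds form at most $J$ runs with a constant machine action. Dropping the last round of each run leaves pure pieces. By Step 1 and (5), the total loss is $O((S+1)s\lambda)$.

For (a), take an optimal sequence. The sets $\{\tilde p:B(\tilde p)\subseteq B(p)\}$, $p\in\Delta$, form an open cover of $\Delta$, which has a positive Lebesgue number. The direction $z(t)/|z(t)|$ travels a total distance $O(\lambda)$. So the rounds after the first split into $O(\lambda)$ intervals, in each of which all labels lie in a single set $B(p)$. Such a set is one action or a pair of neighbours.

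Let $J=O(\lambda)$ be three times the number of intervals, and discard the rounds before $t_0$. Next to a change of label between $i$ and $k$ we have $|\nu_{ik}\cdot z|\le1$. Cut each interval at its first and last change of label. Up to $O(1)$ rounds per interval, this leaves at most two pure pieces and one oscillating piece. The total loss is $O(s\lambda^2)$.

By (4), $s\le\lambda^5L_T$. Both bounds follow, with a spare factor $\lambda$ absorbing the constants and the normalization of $W$. ∎

### 4.2 The Optimality of the Exponents

The next family of games has an optimal play shaped like the free-fall contracts of [5]. The human first builds up the machine's assessment and then spends it. The right moment to start spending depends on a boundary that is expensive to visit in advance.

Let $m\ge3$. Let $\mathcal O$ be the open set of matrices in which rows $4,\dots,m$ are strictly dominated by row 1, and $(Q_1-Q_2)\cdot x$ and $(Q_2-Q_3)\cdot x$ are positive multiples of
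$$f(x)=x_1-\sum_{j\ge2}\alpha_jx_j\qquad\text{and}\qquad g(x)=\theta x_1-x_2-\sum_{j\ge3}\beta_jx_j$$
respectively. Here $2<\theta<3$ and $0.9<\alpha_2<1$. For $j\ge3$ we require $0.9<\alpha_j<\alpha_2$ and $1<\beta_j<1.1$.

Put $y=\sum_{j\ge2}x_j$. If $0\ne x\ge0$ and $g(x)\le0$, then $x_1\le0.55y$, and so
$$-f(x)\ge0.35y>|x|/5.\tag{6}$$
Thus the matrices in $\mathcal O$ have no triple tie. They are nondegenerate because no coefficient of $f$ or $g$ vanishes. Take $\kappa=0$, and give the human the following utilities.

| Machine's action | Played when | Human plays $1$ | Human plays $j\ge2$ |
|---|---|---|---|
| 1 | $f\ge0$ | $0$ | $0$ |
| 2 | $f<0\le g$ | $-4$ | $1$ |
| 3 | $g<0$ | $-4$ | $-4$ |

**Theorem 4.** *Let $m\ge3$ and $n\ge2$, with $W$ and $\kappa$ as above. Take any strategies, possibly randomized, one for each horizon $T$.*

*(a) If $Q$ is uniform on a closed cube in $\mathcal O$, then for all $r\ge5$,*
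$$\Pr(\text{regret}\le r)\le Cr^{n+1}/T,$$
*where $C$ depends only on the cube. For almost every $Q\in\mathcal O$, almost surely, the regret exceeds $T^{1/(n+1)}/\log T$ for all large powers of two $T$.*

*(b) For some $Q\in\mathcal O$, the expected regret is at least $\sqrt T/\log T$ for infinitely many $T$.*

*Both statements remain true if $V_T$ is replaced by the best utility of a sequence along which the machine switches at most once.*

*Proof.* Put $\alpha=\alpha_2$, $u^*=T/(1+\theta)$, and
$$V^*=(\theta-1/\alpha)u^*=T-(1+1/\alpha)u^*>T/5 .$$
Playing action 1 for $\lceil u^*\rceil$ rounds and action 2 afterwards earns at least $V^*-4$, with at most one switch. It suffices to prove the theorem with regret measured against this sequence. We may assume $r\le T/10$.

**Step 1: What small regret forces.** Call a round a *gain* if its utility is 1 and a *penalty* if it is $-4$. Let $\sigma$ be the last $t\le T$ with $f(x(t))\ge0$, and put $u=x_1(\sigma)$. Let $\pi_1$ and $\pi_2$ be the numbers of penalties up to round $\sigma$ and after it, and put $\pi=\pi_1+\pi_2$.

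The quantity $\max(-f,0)$ vanishes at times 0 and $\sigma$. It rises by at least $0.9$ in each gain. It can fall only in a penalty, and then by at most 1. So there are at most $2\pi_1$ gains up to round $\sigma$, and
$$-f(x(t))\le\pi\qquad\text{for all }t\le\sigma.\tag{7}$$
If $\sigma=T$, the total utility is therefore at most 0.

Suppose $\sigma<T$. Round $\sigma+1$ has utility 0, and the position $x(\sigma+1)$ has $x_1=u$ and $y>u/\alpha$. At that time fewer than $T-(1+1/\alpha)u$ rounds remain, and $g<(\theta-1/\alpha)u$.

All later rounds are gains or penalties. A gain requires $g\ge0$ and lowers $g$ by at least 1, while a penalty raises $g$ by at most 3. So there are at most $(\theta-1/\alpha)u+3\pi_2+1$ later gains. The total utility is at most
$$\min\{(\theta-1/\alpha)u,\ T-(1+1/\alpha)u\}+1-\pi\ \le\ V^*+1-0.8\,|u-u^*|-\pi .$$
Hence the regret is always at least $-5$. If it is at most $r$, then
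$$\sigma<T,\qquad\pi\le2r,\qquad|u-u^*|\le3r.\tag{8}$$

**Step 2: The choice of $u$ must rest on early observations.** Fix the random seed and all entries of $Q$ except $Q_{31}$, so that only $\theta$ varies. Suppose $\theta<\tilde\theta$ give the same labels to all positions with $|x|\le10r$, and both give regret at most $r$. We claim that
$$\tilde\theta-\theta\le96r/T.\tag{9}$$

The two plays coincide up to and including the first position $x(t)$ at which their labels differ. If there is no such position, they have the same $u$.

Otherwise $t>10r$, and $g(x(t))<0$ for the parameter $\theta$. By (6), $-f(x(t))>2r$. By (7) and (8), $t>\sigma$ in both plays. So the time $\sigma$ lies in their common part, and again they have the same $u$.

Now (8) gives $T/(1+\theta)-T/(1+\tilde\theta)\le6r$, which implies (9).

**Step 3: Proof of (a).** The positions with $|x|\le10r$ cut the range of $\theta$ into $O(r^n)$ intervals on which all their labels are constant. By (9), the values of $\theta$ with regret at most $r$ have measure $O(r^{n+1}/T)$. Fubini's theorem gives the first assertion.

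For $r=T^{1/(n+1)}/\log T$, these probabilities are summable over powers of two. The second assertion follows from the Borel–Cantelli lemma and a countable cover of $\mathcal O$ by cubes.

**Step 4: Proof of (b).** Fix all parameters except $\theta$, with the $\beta_j$ rational. Let $\theta_0\in(2,3)$ be rational, and let $q$ be a common denominator of $\theta_0$ and the $\beta_j$. At $\theta_0$, all values of $g$ on positions lie in $\mathbb Z/q$. So the labels of the positions with $|x|\le10r$ are constant for $\theta$ in the interval
$$I=\Big[\theta_0,\ \theta_0+\frac1{10qr}\Big).$$

Take $r=3\sqrt T/\log T$. By (9), for every seed, the fraction of $I$ with regret at most $r$ is at most $960qr^2/T$, which tends to 0. Thus for large $T$, the expected regret is at least $\sqrt T/\log T$ on a subset of $I$ of positive measure. For fixed $T$, the expected regret is locally constant in $\theta$ outside a finite set. So this subset contains an open interval.

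Since $\theta_0$ was arbitrary, for every $T_0$ there is a dense open set of $\theta$ on which the bound holds for some $T\ge T_0$. By Baire's theorem, these sets have a common point. ∎

**Remark 3.** The exponent $1/(n+1)$ comes from a simple balance. Probing for $L$ rounds costs about $L$. For a typical matrix it locates a boundary to within an angle $L^{-n}$, which misplaces the later decision by $TL^{-n}$ rounds. Near a rational matrix the angle is of order $1/L$, and the balance gives $\sqrt T$ instead.

## 5 Conclusions and Future Work

We determined the exponents at which a Fictitious Play machine can be identified in almost every finite game. For nondegenerate games without triple ties and with $m\ge3$, we also determined the best regret exponents that can be guaranteed against the fully informed optimum. They are $1/(n+1)$ for almost all matrices and $1/2$ for all matrices. Identification of an irrational parameter may never end, as observed in [1], but for typical parameters it converges very fast.

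Three questions remain. First, in games with triple ties we compete only with sequences that cause few switches. An optimal sequence may circulate rapidly among three or more machine actions, and we do not know whether the exponent $1/(n+1)$ then still holds. Second, the regret lower bounds concern one open family, and other games may be cheaper to learn, so a game-by-game classification would be useful. Third, our bounds take effect only at very large horizons, and we have not tried to control how this threshold depends on the game.
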